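# A stability characterization of transition schemes from Adam to SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DSTAdam algorithm of Zeng, Liu, Jiang and Xu moves from Adam to SGD through convex combinations of the two learning rates, with the aim of making the transition smooth and stable. We ask which transitions are stable whenever both of their endpoints are. We answer this for mean-square stability on stochastic quadratics with a frozen second moment. Without momentum, a transition has this property exactly when it stays below a weighted *harmonic* mean of the two learning rates. For the convex combination we compute the exact safety margin required of the endpoints, and it is unbounded even in dimension two. With any positive momentum, the hard switch is the only coordinatewise interpolation with this property. The harmonic mean then needs a margin of at most $(1+\beta)/(1-\beta)$, and this order is sharp. Finally, we allow the second moment to evolve. On convex quadratics in dimension four, DSTAdam amplifies one exponentially small label error into a loss of constant size. Adam, SGD, the hard switch and the harmonic transition all remain stable on the same losses.

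## 1. Introduction

Several optimizers begin as Adam [1] and end as stochastic gradient descent (SGD) with momentum. Keskar and Socher [2] switch at a single iteration. Luo et al. [3] clip the adaptive learning rates to a shrinking interval, and Savarese [4] corrected the regret analysis of that method. Zeng et al. [5] proposed DSTAdam, which replaces clipping by a convex combination of the two learning rates, called scaling. They support its stability with training curves, and they give a regret bound for step sizes damped by $1/\sqrt t$.

The stability of a single optimizer has been studied in detail. Cohen et al. [6] analyzed Adam with a frozen second moment, where full-batch stability depends on the top eigenvalue of the preconditioned Hessian. For SGD without momentum, mean-square conditions appear in [7, 8, 9], and Mulayoff and Michaeli [10] found the exact threshold. With momentum, Velikanov et al. [11] worked under a spectral approximation, and Andreyev et al. [12] obtained a leading-order condition for non-commuting Hessians. Sharma et al. [13] gave an exact criterion for outer Nesterov momentum.

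These results decide whether a given optimizer is stable on a given problem. A transition raises a different question: *if Adam and SGD are both stable, which learning rates between them must also be stable?* To our knowledge, this has not been studied. In the full-batch case the stable preconditioners form a convex set, so scaling is always safe.

We show that sampling noise changes the answer. Without momentum, we determine the exact margin that any intermediate learning rate needs. With momentum $\beta$, we determine it up to a factor $(1+\beta)/(1-\beta)$ (Theorem 4.1). Momentum also creates a resonance between coordinates, so that *lowering* learning rates can destroy stability (Theorem 4.2). These two theorems classify the safe coordinatewise rules (Corollary 4.2). We then prove that a harmonic transition is stable at any speed (Theorem 4.3), and that the instability of scaling occurs in DSTAdam itself (Theorem 4.4).

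## 2. Preliminaries

**Notation.** Products, quotients and roots of vectors are coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite (PSD) order. A *preconditioner* is a diagonal matrix $P=\operatorname{diag}(P_1,\dots,P_d)\succ0$. For the momentum parameter $\beta\in[0,1)$, put
$$k=\frac{1+\beta}{1-\beta},\qquad c=\frac{\beta}{1-\beta^2}.$$
For a unit vector $z$, put $h_z(P)=1/(z^\top P^{-1}z)$. This function is nondecreasing and homogeneous of degree one in $P$.

**A generic overview of transition rules.** All methods considered here have the form
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad \theta_{t+1}=\theta_t-\varphi_t(\alpha/\sqrt{v_t})\,m_t,\tag{1}$$
where $g_t=\nabla f_t(\theta_t)$. The *rule* $\varphi_t$ acts on each coordinate and combines its Adam rate $a$ with the SGD rate $r$.

| Rule | $\varphi(a)$ | Reference |
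|---|---|---|
| Hard switch | first $a$, then $r$ | [2] |
| Clipping | $\operatorname{Clip}(a,\eta_l,\eta_u)$ with $\eta_l\le r\le\eta_u$ | [3] |
| Scaling | $\rho a+(1-\rho)r$ | [5] |
| Harmonic | $(\omega/a+(1-\omega)/r)^{-1}$ | Section 3 |

*Table 1. Transition rules. Each satisfies $\varphi(r)=r$.*

DSTAdam is the scaling rule with
$$\rho_t=\varrho^{\,t/T},\qquad r_t=(r_u-r_l)(1-t/T)+r_l,\tag{2}$$
where [5] takes $\varrho=10^{-8}$. We study the unconstrained version without the factor $1/\sqrt t$. Omitting this factor is recommended in [5] for practical use.

**Optimization problem.** A *problem* is a finitely supported distribution on PSD $d\times d$ matrices with mean $H\succ0$. The losses are $f_t(\theta)=\frac12\theta^\top H_t\theta$, where the $H_t$ are independent samples. This is the usual model near an interpolating minimum [8–10]. Freezing $v_t$ as in [6], and fixing the rule, turns (1) into
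$$m_t=\beta m_{t-1}+(1-\beta)H_t\theta_t,\qquad \theta_{t+1}=\theta_t-Pm_t.\tag{3}$$
We call $P$ *stable* if $\mathbb E(\|\theta_t\|^2+\|m_t\|^2)\to0$ for every initial state. The set of stable preconditioners is denoted by $\mathcal S_\beta$. The second moments of (3) obey a linear recursion, so the decay is geometric and $\mathcal S_\beta$ is open.

Fix the endpoints $A=\operatorname{diag}(a_1,\dots,a_d)$ for Adam and $rI$ for SGD. The *margin* of a preconditioner $R$ is
$$M_\beta(R)=\inf\{K>0:\ \text{on every problem, } KA,\,KrI\in\mathcal S_\beta\ \text{ implies }\ R\in\mathcal S_\beta\}.$$
We call $R$ *safe* if it is stable on every problem on which $A$ and $rI$ are stable. By openness and Lemma A.2(a), $R$ is safe if and only if $M_\beta(R)\le1$.

## 3. Harmonic transition algorithm

Our analysis singles out the following variant of DSTAdam.

> **Algorithm 1** (Harmonic transition).
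> **Input:** $\theta_1$, $\alpha$, $\beta$, $\beta_2$, and nonincreasing sequences $\omega_t\in[0,1]$, $r_t\in[r_l,r_u]$.
> **Initialize:** $m_0=v_0=0$.
> For $t=1,\dots,T$:
> 1. Update $m_t$ and $v_t$ as in (1).
> 2. Set $\eta_t=\big(\omega_t\sqrt{v_t}/\alpha+(1-\omega_t)/r_t\big)^{-1}$.
> 3. Set $\theta_{t+1}=\theta_t-\eta_tm_t$.

The weights $\omega_t=\mathbf 1_{t\le t_0}$ give the hard switch, including SGD ($t_0=0$) and Adam ($t_0=T$). For $0<\omega_t<1$, the update is Adam with a rescaled step size and a growing constant in its denominator. It is known that a large constant makes Adam approach SGD [14]. Our contribution is the extremal stability property of this path.

**Remark 3.1.** The harmonic mean arises as follows. Take $\beta=0$, and suppose that most samples are flat along $z$. These samples conserve $z^\top P^{-1}\theta$ and drive $\theta$ to the line through $z$. A rare sample with curvature $s$ along $z$ then multiplies the position on that line by $1-s\,h_z(P)$. The effective learning rate is therefore $h_z(P)$. It is concave in $P$, so along a straight segment it can exceed its values at both ends.

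## 4. Stability Analysis of Transition Schemes

The proofs for this section are in the Appendices. Define
$$\chi(R)=\min_{0\le\omega\le1}\ \max_{i}\ R_i\Big(\frac{\omega}{a_i}+\frac{1-\omega}{r}\Big).$$

**Theorem 4.1.** *For all $\beta\in[0,1)$ and all $A$, $r$ and $R$,*
$$\chi(R)\le M_\beta(R)\le k\,\chi(R).$$
*In particular, $M_0(R)=\chi(R)$.*

**Corollary 4.1.** *Suppose that $L=\min_i a_i/r<1<U=\max_i a_i/r$. Let $R_\rho=\rho A+(1-\rho)rI$ with $0<\rho<1$. Then*
$$\chi(R_\rho)=1+\frac{\rho(1-\rho)(U-1)(1-L)}{\rho UL+1-\rho},\qquad \max_\rho\chi(R_\rho)=\Big(\frac{\sqrt U+\sqrt L}{1+\sqrt{UL}}\Big)^2 .$$

Thus, when Adam has rates on both sides of $r$, *every* interior point of the scaling path is unsafe, for every $\beta$. For $L=1/U$ the maximum is the Kantorovich constant $(U+1)^2/(4U)$, which is unbounded.

**Remark 4.1.** Clipping is unsafe whenever it raises one rate $a_i$ and leaves another rate $a_j>r$ unchanged. Indeed, $\chi(R)\le1$ would force $\omega=1$ in coordinate $j$, and then $R_i\le a_i$.

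Momentum adds a second obstruction.

**Theorem 4.2.** *Let $\beta\in(0,1)$.*

*(i) If $R\notin\{A,rI\}$ and $R_j\ge\max\{a_j,r\}$ for some $j$, then $R$ is not safe.*

*(ii) Let $a_i=r(1+i/d)$, and let $R$ be the arithmetic or the harmonic midpoint of $A$ and $rI$. Then $\chi(R)\le1$, but*
$$M_\beta(R)\ge\frac13\Big(\frac1d+\frac{76}{\sqrt{k^2-1}}\Big)^{-1}.$$

For $d\ge k$, part (ii) shows that the factor $k$ in Theorem 4.1 has the correct order as $\beta\to1$.

**Corollary 4.2.** *Fix $r>0$ and $d\ge3$. Let $\varphi:(0,\infty)\to(0,\infty)$ satisfy $\varphi(r)=r$. Call $\varphi$ safe if $\operatorname{diag}(\varphi(a_i))$ is safe for every $A$.*

*(i) For $\beta=0$, the rule is safe if and only if there is an $\omega\in[0,1]$ such that $\varphi(a)\le(\omega/a+(1-\omega)/r)^{-1}$ for all $a$.*

*(ii) For $\beta>0$, the rule is safe if and only if $\varphi(a)\equiv a$ or $\varphi(a)\equiv r$.*

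With momentum, every gradual rule therefore needs a margin. For the harmonic rule this margin is at most $k$, whatever the dimension and the spread of the rates. The same margin suffices when the weights change with time.

**Theorem 4.3.** *Fix a problem on which $kA$ and $kr_uI$ are stable. There are $C>0$ and $\lambda\in(0,1)$ with the following property. For all nonincreasing deterministic sequences $\omega_t\in[0,1]$ and $r_t\in[r_l,r_u]$, recursion (3) with $P=(\omega_tA^{-1}+(1-\omega_t)r_t^{-1}I)^{-1}$ at step $t$ satisfies*
$$\mathbb E\|(\theta_t,m_{t-1})\|^2\le C\lambda^t\|(\theta_1,m_0)\|^2 .$$

We now return to (1) with an evolving second moment. Write $\theta=(u,u')\in\mathbb R^2\times\mathbb R^2$ and $w=(u+u')/2$. Consider the convex quadratic losses
$$f_t(\theta)=\epsilon\|w-zz^\top w\|^2+s\,\xi_t\,(z^\top w-\delta_t)^2+(-1)^t\langle\sigma,u-u'\rangle .\tag{4}$$
Here $z$ is a unit vector, $\xi_t=1$ if $t\equiv n \pmod{2n}$, and $\xi_t=0$ otherwise. The numbers $\delta_t$ are label errors. Without them, the average loss over an epoch of $2n$ steps is
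$$\bar f(\theta)=\epsilon\|w-zz^\top w\|^2+\frac{s}{2n}(z^\top w)^2 ,$$
whose minimum is zero.

**Theorem 4.4.** *Fix any $\alpha>0$, $\beta\in[0,1)$, $\beta_2,\varrho\in(0,1)$, $0<r_l\le r_u$, $K\ge1$ and $0<\tau_1<\tau_2<1$. There are parameters $z,\sigma,\epsilon,s,n$ in (4) and positive constants $C,c_0,c_1,\delta_*,T_0$ such that the following holds. Let $T\ge T_0$ and $0<\delta\le\delta_*$, use the schedules (2), and start from $\theta_1=m_0=v_0=0$.*

*(i) Run Algorithm 1 with $\omega_t=\rho_t$, or with $\omega_t=\mathbf 1_{t\le t_0}$ for any $t_0$. Multiply its learning rates by any fixed $\kappa\in[1/K,K]$. If all $|\delta_t|\le\delta$, then $\max_{t\le T}\bar f(\theta_t)\le C\delta^2$.*

*(ii) Run DSTAdam. There is a time $t^*$ such that, if $\delta_{t^*}=\delta\ge e^{-c_1T}$ and all other $\delta_t$ vanish, then $\bar f(\theta_t)\ge c_0$ for some $t\in[\tau_1T,\tau_2T]$.*

**Remark 4.2.** Theorem 4.4 covers the hyperparameters used in [5]. It is deterministic, so the instability of scaling is not an artifact of rare events dominating an expectation. It does not conflict with the regret bound in [5], which concerns projected iterates with damped steps.

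## 5. Numerical example

The resonance behind Theorem 4.2 occurs on small, well-conditioned problems. Take $\beta=0.9$ and the two equally likely positive definite Hessians
$$H_t=\begin{pmatrix}4&0\\0&6\end{pmatrix}\pm\frac43\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
Let $A=\operatorname{diag}(2,1)$ and $r=1$. For $p\in[1,2]$, Lemma A.4 shows that $\operatorname{diag}(p,1)$ is stable exactly when
$$Q(p)=\tfrac19F(4p,4p)+\tfrac4{27}F(4p,6)+\tfrac4{81}F(6,6)<1,$$
where
$$F(\lambda,\mu)=\frac{19\lambda\mu}{19(\lambda+\mu)-\lambda\mu+90(\lambda-\mu)^2}.$$

| | Adam, $p=2$ | Midpoint, $p=3/2$ | SGD, $p=1$ |
|---|---|---|---|
| $Q(p)$ | $0.973$ | $1.100$ | $0.553$ |
| Stable | yes | no | yes |

*Table 2. Values of the exact stability criterion.*

Clipping, scaling and the harmonic rule all pass through $p=3/2$ as their parameters vary. At that point the two eigenvalues of $PH$ coincide.

## 6. Conclusion

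A smooth transition between two stable optimizers need not be stable. In the frozen model, scaling needs a margin that grows with the spread of Adam's learning rates. The harmonic rule needs a margin that depends only on the momentum, and the hard switch needs none. The failure of scaling persists when the second moment evolves.

These are worst-case results, and they do not say how often the instability occurs in neural network training. The exact value of $M_\beta(R)$ for $\beta>0$ remains open.

## Appendices

### A. Proofs of Theorems 4.1–4.3

We begin with four lemmas. The first uses the standard separation of mean dynamics from noise feedback, as in [11, 13]. For $\beta=0$ it is the criterion of [7, 10]. Put
$$D(\lambda,\mu)=\lambda+\mu-\frac{\lambda\mu}{k}+c(\lambda-\mu)^2 .$$
This is positive on $(0,2k)^2$, because $\lambda+\mu-\lambda\mu/k=\lambda(1-\frac\mu{2k})+\mu(1-\frac\lambda{2k})$.

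**Lemma A.1.** *Work in an orthonormal eigenbasis of $P^{1/2}HP^{1/2}$, with eigenvalues $\lambda_i$. Let $\Delta_t=P^{1/2}(H_t-H)P^{1/2}$. Then $P\in\mathcal S_\beta$ if and only if*
$$\mathbb E\operatorname{tr}(\Delta_tX\Delta_tX)<\sum_{i,j}D(\lambda_i,\lambda_j)X_{ij}^2\quad\text{for all symmetric }X\ne0.\tag{A.1}$$
*Either condition implies $\max_i\lambda_i<2k$.*

*Proof.* Replace $\theta_t$, $m_t$ and $H_t$ by $P^{-1/2}\theta_t$, $P^{1/2}m_t$ and $P^{1/2}H_tP^{1/2}$. After a rotation we may assume $P=I$ and $H=\operatorname{diag}(\lambda_i)$. With $\theta_0=\theta_1+m_0$, recursion (3) becomes
$$\theta_{t+1}+\beta\theta_{t-1}=(1+\beta)(I-H_t/k)\theta_t .\tag{A.2}$$
The mean $\bar\theta_t$ decays for every initial state exactly when $|1-\lambda_i/k|<1$ for all $i$. So stability implies $\lambda_i<2k$. Condition (A.1) implies the same, by taking $X=e_ie_i^\top$. We may therefore assume $\lambda_i<2k$ for all $i$.

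Let $b=(1-\beta)(k-\lambda)$, and define $u_n(\lambda)$ by
$$u_{-1}=0,\qquad u_0=1-\beta,\qquad u_{n+1}=bu_n-\beta u_{n-1}.$$
Primes denote the same quantities for $\mu$. For $\lambda,\mu\in(0,2k)$, the sums $s_0=\sum_{n\ge0}u_nu'_n$, $s_1=\sum_{n\ge0}u_{n+1}u'_n$ and $s_2=\sum_{n\ge0}u_nu'_{n+1}$ converge. They satisfy
$$s_1=bs_0-\beta s_2,\qquad s_2=b's_0-\beta s_1,\qquad s_0=(1-\beta)^2+(bb'+\beta^2)s_0-\beta(bs_1+b's_2).$$
Eliminating $s_1$ and $s_2$ gives $\big(1-\beta^2-bb'/k+c(b-b')^2\big)s_0=(1-\beta)^2$. That is,
$$\sum_{n\ge0}u_n(\lambda)u_n(\mu)=\frac1{D(\lambda,\mu)}.\tag{A.3}$$

On symmetric matrices, define $\mathcal C(X)=\mathbb E\,\Delta_tX\Delta_t$ and
$$\mathcal L(X)=\sum_{n\ge0} u_n(H)\,\mathcal C(X)\,u_n(H).$$
By (A.3), $\mathcal L(X)_{ij}=\mathcal C(X)_{ij}/D(\lambda_i,\lambda_j)$. Hence $\mathcal L$ is self-adjoint for the inner product $\sum D(\lambda_i,\lambda_j)X_{ij}Y_{ij}$. Its Rayleigh quotient is the ratio of the two sides of (A.1). Since $\mathcal L$ preserves the PSD cone, its spectral radius is an eigenvalue, by the Krein–Rutman theorem. Thus (A.1) holds exactly when this spectral radius is less than one.

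Variation of constants in (A.2) gives
$$\theta_t=\bar\theta_t-\sum_{j=1}^{t-1}u_{t-1-j}(H)\Delta_j\theta_j .$$
The vectors $\Delta_j\theta_j$ are martingale differences, so $\Sigma_t=\mathbb E\,\theta_t\theta_t^\top$ satisfies
$$\Sigma_t=\bar\theta_t\bar\theta_t^\top+\sum_{j=1}^{t-1}u_{t-1-j}(H)\,\mathcal C(\Sigma_j)\,u_{t-1-j}(H).\tag{A.4}$$
Let $Y=\sum_{t\ge1}\bar\theta_t\bar\theta_t^\top$ and $Z_N=\sum_{t=1}^N\Sigma_t$. Then $Z_N\preceq Y+\mathcal LZ_N$. If the spectral radius is less than one, iteration gives $Z_N\preceq\sum_{j\ge0}\mathcal L^jY$ for all $N$. Hence $\Sigma_t\to0$. Since $m_t=\theta_t-\theta_{t+1}$, this proves stability.

Conversely, assume stability. Sum (A.4) over $t\ge1$ and over the $d$ initial states $(\theta_1,\theta_0)=(e_i,0)$. The resulting finite matrix $Z\succeq I$ satisfies $\mathcal LZ\preceq Z-I$. Hence $\mathcal LZ\preceq\lambda Z$ for some $\lambda<1$, and positivity of $\mathcal L$ gives $\mathcal L^n\to0$. ∎

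**Lemma A.2.** *On every problem the following hold.*

*(a) If $P\in\mathcal S_\beta$ and $0<s\le1$, then $sP\in\mathcal S_\beta$.*

*(b) If $P,Q\in\mathcal S_0$ and $R^{-1}\succeq\omega P^{-1}+(1-\omega)Q^{-1}$ for some $\omega\in[0,1]$, then $R\in\mathcal S_0$.*

*(c) $\mathcal S_0\subseteq\mathcal S_\beta\subseteq k\,\mathcal S_0$.*

*Proof.* (a) Replacing $P$ by $sP$ multiplies the left side of (A.1) by $s^2$, while $D(s\lambda,s\mu)\ge s^2D(\lambda,\mu)$.

(b) Take $\beta=0$ and substitute $P^{-1/2}XP^{-1/2}$ for $X$. Then (A.1) reads
$$\mathbb E\operatorname{tr}(H_tXH_tX)<2\operatorname{tr}(XHXP^{-1}).$$
The left side does not depend on $P$. The right side is linear and nondecreasing in $P^{-1}$.

(c) The first inclusion follows from $D(\lambda,\mu)\ge\lambda+\mu-\lambda\mu$. For the second, let $P\in\mathcal S_\beta$, and use the coordinates and the matrix $Z$ of the previous proof. The map
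$$\Phi(X)=\mathbb E(I-H_t/k)X(I-H_t/k)$$
propagates second moments for the preconditioner $P/k$ without momentum. By (A.2) and the matrix convexity of $x\mapsto xx^\top$,
$$\Phi(\Sigma_t)\preceq\frac{\Sigma_{t+1}+\beta\Sigma_{t-1}}{1+\beta}.$$
Summing as before gives $\Phi(Z)\preceq Z-I/(1+\beta)$. Hence $\Phi^n\to0$, which means $P/k\in\mathcal S_0$. ∎

Our lower bounds use rank-one noise $H_t-H=\zeta_txx^\top$ with $\mathbb E\zeta_t^2=\gamma$. Let $y_i$ be the coordinates of $P^{1/2}x$ in the eigenbasis of Lemma A.1. The left side of (A.1) is then $\gamma(y^\top Xy)^2$. By the Cauchy–Schwarz inequality and its equality case, $P$ is stable if and only if
$$\max_i\lambda_i<2k\qquad\text{and}\qquad\gamma\sum_{i,j}\frac{y_i^2y_j^2}{D(\lambda_i,\lambda_j)}<1 .\tag{A.5}$$

**Lemma A.3.** *Fix a unit vector $z$, a number $s>0$ and a finite set of preconditioners. There is a problem on which each $P$ in this set is stable if $s\,h_z(P)<2$ and unstable if $s\,h_z(P)>2$.*

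*Proof.* Take $H_t=\epsilon(I-zz^\top)+s\xi_tzz^\top$, where $\xi_t$ is Bernoulli with mean $q$. Fix $\epsilon>0$ so that $\epsilon P\prec 2kI$ for every $P$ in the set. Then (A.5) applies with $x=z$ and $\gamma=s^2q(1-q)$.

Write $h=h_z(P)$. At $q=0$, the matrix $P^{1/2}HP^{1/2}$ has a simple zero eigenvalue with unit eigenvector $\sqrt h\,P^{-1/2}z$. Its other eigenvalues lie in $(0,2k)$. As $q\to0$, first-order perturbation gives $y_1^2\to h$ and $\lambda_1=qsh+O(q^2)$.

Every $D(\lambda_i,\lambda_j)$ with $(i,j)\ne(1,1)$ has a positive limit, whereas $D(\lambda_1,\lambda_1)\sim2qsh$. So the left side of the second inequality in (A.5) tends to $sh/2$. Any sufficiently small $q>0$ works. ∎

**Lemma A.4.** *Fix a diagonal $H\succ0$, weights $\pi_i>0$ and $\gamma>0$. Define*
$$F(\lambda,\mu)=\Big(\frac1\lambda+\frac1\mu-\frac1k+c\,\frac{(\lambda-\mu)^2}{\lambda\mu}\Big)^{-1},\qquad S(P)=\sum_{i,j}\pi_i\pi_jF(P_iH_{ii},P_jH_{jj}),$$
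*with $S(P)=\infty$ if some $P_iH_{ii}\ge2k$. Let $x_i=\sqrt{\pi_iH_{ii}}$. There is a problem $H_t=H+\zeta_txx^\top$ with $\mathbb E\zeta_t=0$ and $\mathbb E\zeta_t^2=\gamma$. On any such problem, $P$ is stable if and only if $\gamma S(P)<1$.*

*Proof.* Put $b=1/\sum_i\pi_i$. Let $\zeta_t$ have mean zero and take the two values $-b$ and $\gamma/b$. Its variance is $\gamma$, and $H_t\succeq0$ because $x^\top H^{-1}x=1/b$. In (A.5) we have $\lambda_i=P_iH_{ii}$ and $y_i^2=\pi_i\lambda_i$. The claim follows from $F(\lambda,\mu)=\lambda\mu/D(\lambda,\mu)$. ∎

**Proof of Theorem 4.1.** Write $\chi=\chi(R)$. Suppose that $k\chi A$ and $k\chi rI$ lie in $\mathcal S_\beta$. By Lemma A.2(c), $\chi A$ and $\chi rI$ lie in $\mathcal S_0$. The minimizing $\omega$ in the definition of $\chi$ satisfies
$$R^{-1}\succeq\omega(\chi A)^{-1}+(1-\omega)(\chi rI)^{-1}.$$
Lemma A.2(b) and (c) give $R\in\mathcal S_0\subseteq\mathcal S_\beta$. This proves the upper bound.

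For the lower bound, the minimax theorem provides a probability vector $\pi$ with
$$\sum_i\pi_iR_i/a_i\ge\chi,\qquad \sum_i\pi_iR_i/r\ge\chi .$$
Choose the unit vector $z$ with $z_i^2$ proportional to $\pi_iR_i$. Then $h_z(R)\ge\chi\max\{h_z(A),h_z(rI)\}$. For every $K<\chi$ we can therefore choose $s$ with
$$s\max\{h_z(KA),h_z(KrI)\}<2<s\,h_z(R).$$
Lemma A.3 gives a problem on which $KA$ and $KrI$ are stable and $R$ is not. ∎

**Proof of Theorem 4.2.** By Lemma A.4, the inequality
$$S(R)>\max\{S(KA),S(KrI)\}\tag{A.6}$$
yields, for a suitable $\gamma$, a problem on which $KA$ and $KrI$ are stable and $R$ is not.

(i) We may assume $j=d$. For fixed $\mu$, the part of $1/F(\lambda,\mu)$ that depends on $\lambda$ is $(1+c\mu)/\lambda+c\lambda/\mu$. Since $c>0$, it has the unique minimizer
$$\lambda^*=\sqrt{\mu(1+c\mu)/c}.$$
Set $H_{dd}=\mu/R_d$ and $H_{ii}=\lambda^*/R_i$ for $i<d$. Choose $\mu>0$ so small that all $P_iH_{ii}<2k$ for $P\in\{A,rI,R\}$. Take $\pi_d=1$ and $\pi_i=\epsilon$ for $i<d$. With $\lambda_i=P_iH_{ii}$, we have
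$$S(P)=F(\lambda_d,\lambda_d)+2\epsilon\sum_{i<d}F(\lambda_i,\lambda_d)+O(\epsilon^2).$$

Let $P$ be $A$ or $rI$, so that $P_d\le R_d$. If $P_d<R_d$, the constant term is strictly smaller for $P$ than for $R$, because $F(\lambda,\lambda)=(2/\lambda-1/k)^{-1}$ is increasing. If $P_d=R_d$, the constant terms agree. The coefficient of $\epsilon$ is then strictly smaller for $P$, because $R$ uniquely maximizes each summand and $P\ne R$. So (A.6) holds with $K=1$ for small $\epsilon$.

(ii) Since $R\preceq A$, the choice $\omega=1$ gives $\chi(R)\le1$. Put $x=1+i/d$. For the arithmetic and harmonic midpoints, respectively, the pair $(a_i/R_i,\,r/R_i)$ equals
$$\Big(\frac{2x}{1+x},\frac2{1+x}\Big)\qquad\text{and}\qquad\Big(\frac{1+x}2,\frac{1+x}{2x}\Big).$$
On $[1,2]$, each of these four functions takes values in $[2/3,3/2]$ and has derivative at least $1/8$ in absolute value.

Take $H=\frac{2k}{3K}R^{-1}$ and $\pi_i=1/d$. For $P\in\{KA,KrI\}$ we obtain $\lambda_i\le k$ and
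$$\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}\ge\frac{(i-j)^2}{144d^2}.$$
Let $N=24d/\sqrt{k^2-1}$. Since $ck=(k^2-1)/4$, comparison with an integral gives
$$S(P)\le\frac kd\sum_{n\in\mathbb Z}\frac1{1+n^2/N^2}\le k\Big(\frac1d+\frac{76}{\sqrt{k^2-1}}\Big).$$
For $P=R$, all $\lambda_i$ equal $2k/(3K)$, so $S(R)\ge k/(3K)$. Hence (A.6) holds for every $K$ below the stated bound. ∎

**Proof of Theorem 4.3.** We use a Lyapunov function for each fixed parameter value, as in [15]. By Lemma A.2(c), $A$ and $r_uI$ lie in $\mathcal S_0$. By parts (b) and (c), the harmonic preconditioner is stable for every $(\omega,r)\in[0,1]\times[r_l,r_u]$.

Write (3) as $x_{t+1}=J_tx_t$, where $x_t=(\theta_t,m_{t-1})$. For fixed $(\omega,r)$, stability gives a unique solution $W(\omega,r)\succeq I$ of
$$W-\mathbb E J_t^\top WJ_t=I.$$
It depends smoothly on $(\omega,r)$. On the compact rectangle it therefore satisfies $W\preceq C_1I$ for some $C_1>1$, and it has a Lipschitz constant $C_2$.

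Let $V_t=\mathbb E\,x_t^\top W(\omega_t,r_t)x_t$ and $d_t=|\omega_{t+1}-\omega_t|+|r_{t+1}-r_t|$. Then
$$V_{t+1}\le(1+C_2d_t)(1-1/C_1)V_t .$$
Monotonicity gives $\sum_td_t\le1+r_u$. Hence $V_t\le e^{C_2(1+r_u)}(1-1/C_1)^{t-1}V_1$, which proves the claim. ∎

**Proof of Corollary 4.1.** With $x=a_i/r$, the expression in the definition of $\chi$ is
$$(\rho x+1-\rho)(\omega/x+1-\omega).$$
It is convex in $x$, so its maximum is attained at $U$ or $L$. Its value at $U$ decreases in $\omega$, and its value at $L$ increases. The two values agree at $\omega=\rho UL/(\rho UL+1-\rho)$. Therefore
$$\chi(R_\rho)=\frac{(\rho U+1-\rho)(\rho L+1-\rho)}{\rho UL+1-\rho},$$
which is the first formula. The second follows from $\min_\rho\big(\frac{UL}{1-\rho}+\frac1\rho\big)=(1+\sqrt{UL})^2$. ∎

**Proof of Corollary 4.2.** (i) Sufficiency follows from Theorem 4.1. For necessity, consider the compact intervals
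$$I_a=\{\omega\in[0,1]:\varphi(a)(\omega/a+(1-\omega)/r)\le1\}.$$
If $\varphi$ is safe, Theorem 4.1 shows that any two of them intersect. Pairwise intersecting compact intervals have a common point.

(ii) The two stated rules are safe by definition. For any other rule, choose $a_1$ with $\varphi(a_1)\ne a_1$, choose $a_2$ with $\varphi(a_2)\ne r$, and set $a_3=r$. Theorem 4.2(i) applies with $j=3$. ∎

### B. Proof of Theorem 4.4

**Step 1: parameters.** Put
$$\nu=\frac{2\beta_2}{1+\beta_2},\qquad\vartheta=\min\Big\{\varrho^{\tau_2},\,(1-\varrho^{\tau_1})\frac{r_l}{r_u}\Big\}.$$
Choose $U\ge1$ with $\nu\vartheta(U+1)\ge8K$, and set
$$a=r_u(U,1/U),\qquad\sigma=\alpha/a,\qquad z=\frac{(\sqrt U,1)}{\sqrt{U+1}},\qquad s=\frac1{Kr_u}.$$
Then $h_z(\operatorname{diag}a)=r_u$. We choose $\epsilon$ in Step 3 and $n$ in Step 4.

**Step 2: an exact reduction.** The gradients of (4) with respect to $u$ and $u'$ are $G_t\pm(-1)^t\sigma$, where
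$$G_t=\epsilon(I-zz^\top)w_t+s\xi_t(z^\top w_t-\delta_t)z .$$
Starting from zero, define
$$\mu_t=\beta\mu_{t-1}+(1-\beta)G_t,\qquad b_t=-\beta_2b_{t-1}+(1-\beta_2)G_t,\qquad q_t=\beta_2q_{t-1}+(1-\beta_2)G_t^2 .$$
Let $e_t=(1-(-\beta)^t)/k$. Expanding the moving averages in (1) shows that the two blocks of $(m_t,v_t)$ are
$$m_t^\pm=\mu_t\pm e_t\sigma,\qquad v_t^\pm=(1-\beta_2^t)\sigma^2+q_t\pm2\sigma b_t .$$
The upper sign belongs to $u$ when $t$ is even and to $u'$ when $t$ is odd. Write $\eta_t(v)$ for the learning rate as a function of $v$, including the factor $\kappa$ in part (i). Then
$$w_{t+1}=w_t-\tfrac12\big(\eta_t(v_t^+)m_t^++\eta_t(v_t^-)m_t^-\big).\tag{B.1}$$

This is a closed recursion for $x_t=(w_t,\mu_{t-1},b_{t-1},q_{t-1})\in\mathbb R^8$. Its one-step map sends $(x_t,\delta_t)=(0,0)$ to $0$. Near that point it is smooth jointly in $(x_t,\delta_t)$ and in the parameters $\rho_t$ or $\omega_t$, $r_t$, $\kappa$, $(-\beta)^t$ and $\beta_2^t$. These parameters range over a compact set on which $1-\beta_2^t\ge1-\beta_2>0$.

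**Step 3: the linearization.** Fix the weight, $r$ and $\kappa$, and replace $(-\beta)^t$ and $\beta_2^t$ by zero. Put $p=\eta(\sigma^2)$ and $p'=-2\sigma^2\eta'(\sigma^2)$. Differentiating either rule gives $0\le p'\le p$. The linearization of (B.1) is
$$w_{t+1}=w_t-p\mu_t+p'b_t/k .$$
The recursions for $\mu$ and $b$ are already linear, and that for $q$ becomes $q_t=\beta_2q_{t-1}$. Define
$$y_t=w_t-\frac{\beta}{1-\beta}\,p\mu_{t-1}-\frac{\beta_2}{k(1+\beta_2)}\,p'b_{t-1},\qquad\hat P=\operatorname{diag}\Big(p-\frac{1-\beta_2}{k(1+\beta_2)}\,p'\Big).$$
Substitution gives
$$y_{t+1}=y_t-\hat PG_t,\qquad \nu\operatorname{diag}p\preceq\hat P\preceq\operatorname{diag}p .\tag{B.2}$$
Let $\ell(x)=h_z(\hat P)\,z^\top\hat P^{-1}y$ and $\bar z=(z,0,0,0)$. Then $\ell(\bar z)=1$, and each linearized step changes $\ell$ by $-h_z(\hat P)z^\top G_t$.

Let $B$ be the matrix of a linearized step with $\xi_t=0$. It satisfies $B\bar z=\bar z$ and $\ell B=\ell$. At $\epsilon=0$, in the coordinates $(y,\mu,b,q)$, we have $B=\operatorname{diag}(I,\beta I,-\beta_2I,\beta_2I)$. For small $\epsilon$, the sum of the two eigenvalues near $1$ depends smoothly on $\epsilon$ and on the parameters. By (B.2) it equals
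$$2-\epsilon\operatorname{tr}\big(\hat P(I-zz^\top)\big)+O(\epsilon^2).$$
One of these two eigenvalues is exactly $1$, and the trace is bounded below by a positive constant. So we can fix $\epsilon>0$ such that, for all parameter values, $1$ is a simple eigenvalue and all others lie in the open unit disc. By compactness, $B^n\to\bar z\ell$ uniformly in the parameters.

An epoch consists of $n-1$ steps with $\xi_t=0$, one step with $\xi_t=1$ and label error $\delta$, and $n$ more steps with $\xi_t=0$. As $n\to\infty$, the linearized epoch map therefore converges, uniformly in the parameters, to
$$(x,\delta)\mapsto\big((1-\Gamma)\ell(x)+\Gamma\delta\big)\bar z,\qquad\Gamma=s\,h_z(\hat P).\tag{B.3}$$

For Algorithm 1, we have $h_z(\operatorname{diag}p)=\kappa(\omega/r_u+(1-\omega)/r)^{-1}\in[r_l/K,Kr_u]$. By (B.2),
$$\Gamma_*\le\Gamma\le1,\qquad\text{where }\ \Gamma_*=\frac{\nu r_l}{K^2r_u}.\tag{B.4}$$
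For DSTAdam at a time in $[\tau_1T,\tau_2T]$, we have $p\ge\vartheta r_u(U,1)$. Since $h_z(\operatorname{diag}(U,1))=(U+1)/2$,
$$\Gamma\ge\frac{\nu\vartheta(U+1)}{2K}\ge4 .\tag{B.5}$$

**Step 4: the nonlinear epoch map.** Let $x^j$ be the state at the start of epoch $j$, and let $\delta^j$ be the label error at its step with $\xi_t=1$. Define $\ell_j$ and $\Gamma_j$ from the parameters at the start of that epoch. Put $\Lambda=1+\sup\|\ell\|$, which does not depend on $n$.

Fix $n\ge2$ so that the linearized epoch map differs from (B.3) by at most $\Gamma_*/(8\Lambda)$ in operator norm. Within an epoch, the weight and $r_t$ change by $O(n/T)$, unless a hard switch occurs there. Also, $(-\beta)^t$ and $\beta_2^t$ tend to zero. By the smoothness in Step 2, there are $j_0$, $T_0$ and a radius $R_0>0$ such that
$$\big\|x^{j+1}-\big((1-\Gamma_j)\ell_j(x^j)+\Gamma_j\delta^j\big)\bar z\big\|\le\frac{\Gamma_*}{4\Lambda}\big(\|x^j\|+|\delta^j|\big)$$
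whenever $T\ge T_0$, $j>j_0$, $\|x^j\|\le R_0$, $|\delta^j|\le R_0$, and no hard switch occurs in epoch $j$.

Put $Y_j=\ell_j(x^j)$ and $E_j=\|x^j-Y_j\bar z\|$. Since $\ell_{j+1}(\bar z)=1$, we obtain
$$\max\big\{|Y_{j+1}-(1-\Gamma_j)Y_j-\Gamma_j\delta^j|,\ E_{j+1}\big\}\le\frac{\Gamma_*}4\big(|Y_j|+E_j+|\delta^j|\big).\tag{B.6}$$

**Step 5: proof of (i).** The quantity $V_j=|Y_j|+E_j$ satisfies $\|x^j\|\le V_j\le2\Lambda\|x^j\|$. By (B.4) and (B.6),
$$V_{j+1}\le(1-\Gamma_*/2)V_j+2\delta .$$
At most $j_0+1$ full epochs are excluded from this estimate. On those epochs, and on any initial part of an epoch, smoothness bounds the state by a constant times $V_j+\delta$, provided this quantity is small.

Since $V_1=0$, induction gives $\|x_t\|\le C'\delta$ for all $t\le T$, where $C'$ does not depend on $T$, $t_0$, $\kappa$ or $\delta$. Choosing $\delta_*$ small keeps the induction inside the region where the estimates hold. As $\bar f$ is a quadratic form in $w$, part (i) follows.

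**Step 6: proof of (ii).** Let $j^*$ be the first epoch contained in $[\tau_1T,\tau_2T]$, and let $t^*$ be its step with $\xi_t=1$. Increase $T_0$ so that $j^*>j_0$. The state is exactly zero up to time $t^*$. So (B.5) and (B.6) give
$$|Y_{j^*+1}|\ge3\delta,\qquad E_{j^*+1}\le\delta/4 .$$
Consider a later epoch $j$ in the same time interval. If $E_j\le|Y_j|$ and $\|x^j\|\le R_0$, then
$$|Y_{j+1}|\ge3|Y_j|-\tfrac12|Y_j|\ge2|Y_j|,\qquad E_{j+1}\le\tfrac12|Y_j|\le|Y_{j+1}| .$$
Thus $|Y_j|$ at least doubles in every epoch until $\|x^j\|>R_0$.

The interval contains at least $(\tau_2-\tau_1)T/(2n)-2$ full epochs. Take $c_1=(\tau_2-\tau_1)(\log2)/(4n)$. For $\delta\ge e^{-c_1T}$ and $T_0$ large, the state must leave the ball of radius $R_0$ within the interval.

Finally, $\|\mu_t\|$ and $\|b_t\|$ are at most $\max_{i\le t}\|G_i\|$, and $\|q_t\|$ is at most the square of this maximum. Moreover, $\|G_i\|\le(\epsilon+s)(\|w_i\|+\delta)$, and $w_i=0$ for $i\le t^*$. For small $\delta_*$, leaving the ball therefore forces $\|w_t\|$ to exceed a fixed positive constant at some $t\in[\tau_1T,\tau_2T]$. Since $\bar f$ is positive definite in $w$, part (ii) follows. ∎
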